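# A Volume Law for Mergeable Conformal States: Tight Size Bounds for Post-Hoc Ensemble Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the weights of a quantile ensemble are chosen after ingest, their conformal shift must be recovered from a summary built without knowing them. Liu et al. showed that net histograms do this within error $\epsilon$ on a $d$-dimensional face of the weight simplex with order $\epsilon^{-(1+d)}$ counters. For arbitrary deterministic mergeable states they proved a lower bound of order $\epsilon^{-(1+d/2)}$ and left the gap open. We close it: the exponent is $1+d$. More generally, for every $d$-dimensional set of weight vectors and every shift window, the optimal size equals a packing number up to a factor depending only on $d$. The corresponding bound in bits holds already for inputs of polynomial size when $d$ is fixed. For single rows on a face we also determine the exponential dependence on $d$. With a window of length $B$ and $\epsilon\le d^{-3}$, the optimum is $(1+B/\epsilon)(\pi\epsilon)^{-d}$ up to a factor polynomial in $d$. A new state attains this size, whereas net histograms have base $2\epsilon$ in place of $\pi\epsilon$.

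## I. Introduction

A quantile-averaged ensemble combines $K$ forecasters with a weight vector $w$. Split conformal prediction calibrates its interval by a shift, which is an order statistic of scores that depend on $w$. A search over many weight vectors can avoid rescanning the data if the shift can be read from a small summary.

The CALQA state of Liu et al. [1] is such a summary. It keeps one score histogram at each point of a net of weight vectors, and it merges by addition. Its answer is never below the exact shift, and with a fine enough net and grid it is at most $\epsilon$ above it.

How small can a summary with these properties be? The general lower bound [1, Theorem 3] has exponent $1+d/2$ on a $d$-face, while net histograms have exponent $1+d$. That paper asks whether another mergeable state can close the difference. We show that none can improve the exponent, but that for single rows one can improve the constant by a factor exponential in $d$ (Table I).

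**Table I.** Number of integer coordinates for error $\epsilon$ on a shift window of length $B$. Here $\mathcal M$ is the packing number of the query set at $\ell_1$ distance $\epsilon/2$.

| Setting | Liu et al. [1] | This paper |
|---|---|---|
| Lower bound, $d$-face | $\Omega_d((B-\frac12)\epsilon^{-(1+d/2)}+\epsilon^{-d/2})$ for $B\ge\frac12$ | $\Omega(d^{-3/2}(1+B/\epsilon)(\pi\epsilon)^{-d})$ for all $B$ |
| Construction for rows, $d$-face | at least $(1+B/\epsilon)(2\epsilon)^{-d}$ if the window reaches $\frac12$ | $O(d^7(1+B/\epsilon)(\pi\epsilon)^{-d})$ for $\epsilon\le d^{-3}$ |
| Any $d$-dimensional query set | no matching bounds | $\Theta_d(\mathcal M(1+B/\epsilon))$ |
| Lower bound, $K=12$, $\epsilon=0.1$, $B=1.67$ | 5,631 | more than 115,000 |

The earlier proof selects rows and queries so that no score falls within the error margin of a threshold. Our proof allows scores inside the margin. We show that a mergeable state must, in effect, count such rows with fixed fractional coefficients. Any matrix of these coefficients has large rank, whatever the fractions are.

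The paper makes three contributions.

- *Lower bound.* We prove a bound for all deterministic mergeable states, in coordinates and in bits (Theorem 1). Net histograms match it on every query set (Corollary 1), and it extends to families of faces (Corollary 2).
- *Method.* We bound the rank of a halfspace matrix with an undetermined margin by the product of a query volume and a data volume (Lemma 3).
- *Construction.* We give a state that partitions both the queries and the data. For rows on a face it meets the lower bound up to a polynomial in $d$ (Theorem 2).

## II. Related Work

*Mergeable states.* The model, the gadget row and the padding argument of Lemma 1 come from [1], which is the closest work. Mergeability there, and here, means that the state is a function of the multiset. This is stricter than the notion of Agarwal et al. [2], where the summary may depend on the order of merges. The idea that order-independent algorithms are linear in disguise is due to Ganguly [3] and Li, Nguyen and Woodruff [4]; see [5], [6] for refinements. Lemma 2 belongs to this line. It uses no deletions and produces coefficients in $[0,1]$, which our rank argument needs.

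*Range searching.* Counting with a fuzzy boundary was studied by Arya and Mount [7]. In the absolute-error model, da Fonseca and Mount [8] answer halfspace queries in $\mathbb R^{d+1}$ with $O(\epsilon^{-(d+1)})$ storage. Lower bounds such as [9] trade query time against storage in the semigroup model. We place no restriction on query time or on the encoding.

*Widths and rank.* Siegel and Xu [10] proved that halfspace indicators in $\mathbb R^{d+1}$ have Kolmogorov $n$-width of order $n^{-1/(2d+2)}$ in $L^2$. A fuzzy halfspace is $O(\sqrt\epsilon)$-close to an exact one in $L^2$, so their theorem already points to the exponent $1+d$ for a full-dimensional family of linear queries. It does not address mergeable states, arbitrary query sets or the dependence on $d$.

Our rank proof correlates the matrix with a witness that has vanishing moments, an idea familiar from the pattern matrix method [11]. The witness is estimated by the Fourier slice theorem [12], and columns are selected by maximal volume [13]. Our construction pairs cells whose radii have a fixed product, as butterfly algorithms do [14].

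## III. Preliminaries and Problem

*Rows and scores.* We use the setting of [1]. A row $o=(q^a,q^b,y)$ consists of quantile forecasts $q^a\le q^b$ in $\mathbb R^K$ and an outcome $y$. Write $\operatorname{rng}x=\max_kx_k-\min_kx_k$, fix $\sigma_0>0$, and put
$$\sigma_o=\max\Big(\operatorname{rng}q^a,\ \operatorname{rng}q^b,\ \tfrac1K\textstyle\sum_k(q^b_k-q^a_k),\ \sigma_0\Big).$$
The two *sides* of $o$ are $\zeta_o=(q^a-y\mathbf 1)/\sigma_o$ and $\zeta'_o=(y\mathbf 1-q^b)/\sigma_o$. Each has range at most $1$, and $\zeta_o+\zeta'_o\le0$. The score at a point $w$ of the simplex $\Delta_K$ is
$$R_o(w)=\max(\langle w,\zeta_o\rangle,\langle w,\zeta'_o\rangle).$$
A *$d$-face* consists of the weight vectors supported on a given set of $d+1$ members.

*Exact shift.* Fix $\alpha\in(0,1)$ and let $k(n)=\lceil(1-\alpha)(n+1)\rceil$. For a multiset $A$ of $n$ rows, $s^*_A(w)$ is the $k(n)$-th smallest score, or $+\infty$ if $k(n)>n$. In [1] the units may also be blocks of rows, scored by an order statistic of their row scores. A state for blocks handles one-row blocks, so all our lower bounds apply to it.

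Throughout, $W\subseteq\Delta_K$, $0<\epsilon\le1$, and $I=[s_{\rm lo},s_{\rm lo}+B]$ with $s_{\rm lo},B\ge0$. Let $\mathcal M$ be the largest size of a subset of $W$ whose pairwise $\ell_1$ distances exceed $\epsilon/2$.

**Definition 1 (States).** A *state* is a map $\Phi$ on multisets of rows, together with a query $\hat s(\Phi(A),|A|,w)$.

- It is *mergeable* if $\Phi(A\uplus A')$ is determined by $\Phi(A)$ and $\Phi(A')$.
- It is *integer-additive with $D$ coordinates* if $\Phi(A)=\sum_{o\in A}\varphi(o)$ with $\varphi(o)\in\mathbb Z^D$.
- It is *correct up to capacity $\bar n\le\infty$* if, for all $w\in W$ and $|A|\le\bar n$, we have $\hat s\ge s^*_A(w)$ (validity), and $\hat s\le s^*_A(w)+\epsilon$ whenever $s^*_A(w)\in I$ (tightness).

The case $\bar n=\infty$ is that of [1], and we then say *correct*.

**Problem 1 (State size).** Determine the least number of bits of a mergeable state of given capacity. Determine also the least number $D^*$ of coordinates of a correct integer-additive state.

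*Tools.* We write $|\cdot|$ for volume, $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, and $\omega_d=|\mathbb B|$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless subscripted. We use three published facts.

**(F1)** [1, Lemma 1 and Theorem 1]. The shift $s^*_A$ is $\frac12$-Lipschitz in $\ell_1$. The net histogram with net $N$ and grid $G$ is a valid integer-additive state with $|N|(|G|+1)+1$ coordinates. For every $w'\in N$, its excess at $w$ is at most $\|w-w'\|_1$ plus the distance from $s^*_A(w')$ up to the next grid point. This holds for blocks too.

**(F2)** Reisner [15]. An origin-symmetric, full-dimensional zonotope $Q\subset\mathbb R^d$ and its polar satisfy $|Q||Q^\circ|\ge4^d/d!$.

**(F3)** Rogers and Zong [16]. A convex body $S\subset\mathbb R^d$ can be covered by at most $\vartheta_d|S+r\mathbb B|/|r\mathbb B|$ balls of radius $r$, where $\vartheta_d=O(d\log(d+1))$.

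The duplication formula and log-convexity of $\Gamma$ also give
$$\kappa_d:=\frac{2^d}{d!\,\omega_d^2}=\frac{\sqrt\pi\,\Gamma(\frac d2+1)}{\pi^d\,\Gamma(\frac{d+1}2)},\qquad \sqrt{\tfrac{\pi d}2}\le\pi^d\kappa_d\le\sqrt{\tfrac{\pi(d+1)}2}.\tag{1}$$

## IV. State Size: Tight Among All Mergeable States

### A. From Merging to Linear Counts

**Lemma 1 (Gadgets and padding, after [1, Lemma 3]).**

(a) For every $\zeta\in\mathbb R^K$ with $\operatorname{rng}\zeta\le1$ there is a row $o(\zeta)$ such that, for all $w\in\Delta_K$ and $s\ge0$,
$$R_{o(\zeta)}(w)\le s\iff\langle w,\zeta\rangle\le s.$$
For $r\ge0$, the row $o(r\mathbf 1)$ has constant score $r$.

(b) Let a mergeable state be correct up to capacity $4N/(\alpha(1-\alpha))$. If $|A|=|A'|\le N$ and $\Phi(A)=\Phi(A')$, then for all $w\in W$ and $s\in I$,
$$\#\{o\in A:R_o(w)\le s\}\le\#\{o\in A':R_o(w)\le s+\epsilon\}.$$

*Intuition.* Rows of constant score can move any disagreement between the two counts to the conformal rank. *Full proof:* Section A.1.

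Let $X$ be a finite set of labels, each carrying a row, and identify multisets over $X$ with vectors in $\mathbb Z_{\ge0}^X$. An *$n$-collision* is a difference $A-A'$ with $|A|=|A'|=n$ and $\Phi(A)=\Phi(A')$.

**Lemma 2 (Linearisation).** Let $n,q\ge1$ be integers, and let a mergeable state be correct up to capacity $4q^2n/(\alpha(1-\alpha))$. For every $w\in W$ and $s\in I$ there is $f\in[0,1]^X$ such that:

(i) $f_x=1$ if $R_x(w)\le s$, and $f_x=0$ if $R_x(w)>s+\epsilon$;

(ii) $|\langle f,z\rangle|\le n(2|X|+3)/q$ for every $n$-collision $z$.

If the capacity is infinite, the bound in (ii) can be replaced by $0$.

*Intuition.* Collisions can be added and repeated. Lemma 1(b) therefore holds approximately on their convex hull, and the minimax theorem gives one coefficient vector that serves all of them. *Full proof:* Section A.2.

### B. The Volume Law

**Definition 2 (Fuzzy matrices).** Let $\Omega,Q\subset\mathbb R^d$ be compact sets of positive volume, $J$ a compact interval of positive length, and $\delta>0$. A *test* is a point $(u,s)\in\Theta=\Omega\times J$. A *type* is a point $x=(v,t)\in Q\times\mathbb R$. A *$\delta$-fuzzy matrix* on a finite set $X$ of types consists of Borel functions $f_x:\Theta\to[0,1]$, its *columns*, with
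$$f_x(u,s)=1\ \text{ if }t+\langle u,v\rangle\le s,\qquad f_x(u,s)=0\ \text{ if }t+\langle u,v\rangle>s+\delta.$$
Norms and inner products are those of $L^2(\Theta)$ with the uniform probability measure.

**Lemma 3 (Volume law).** Put
$$\mathcal V=\frac{2^d\,|\Omega|\,|Q|\,|J|}{\omega_d^2\,\delta^{d+1}},\qquad \chi=\max_{\Omega\times Q}|\langle u,v\rangle|,\qquad \ell=2+\frac{|J|+\chi}{\delta}.$$
For every integer $1\le T\le\lceil\mathcal V/(12(d+3)^2)\rceil$ there are a finite set $X$ of types and a number $\rho>0$ with the following properties.

(i) For every $\delta$-fuzzy matrix on $X$ and every subspace $U\subset L^2(\Theta)$ with $\dim U<T$, some column is at distance at least $\rho$ from $U$.

(ii) Both $|X|$ and $1/\rho$ are at most $(2d^dT\ell)^{O(1)}$. Every type in $X$ has $t\ge\min J-\chi-\delta$.

*Intuition.* Differences of consecutive columns along $t$ live in the margin and sum to one. A kernel that equals one on the margin thus has the same correlation with every fuzzy matrix. If it also has $\lceil d/2\rceil$ vanishing moments, its operator norm is small, which forces large rank. A Chebyshev polynomial supplies a kernel with the right constant. *Full proof:* Section A.3.

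### C. Lower Bounds

**Theorem 1 (General lower bound).** Let $W$ have affine dimension $d\ge1$. Let $T$ be
$$T_1=\left\lceil\frac{\mathcal M\,(1+B/\epsilon)}{60(d+3)^2\,10^d}\right\rceil$$
or, if $W$ is a $d$-face,
$$T_2=\left\lceil\frac{(d+1)\sqrt d}{10(d+3)^2}\,\max\Big(\frac B\epsilon,\frac1{4d}\Big)\,(\pi\epsilon)^{-d}\right\rceil.$$
Put $\Lambda=(2d^dT(1+B)/\epsilon)^C/(\alpha(1-\alpha))$ for a sufficiently large absolute constant $C$. Every mergeable state that is correct up to capacity $\bar n$ satisfies the following.

(a) If $n\ge1$ and $\bar n\ge\Lambda n^3$, then $\Phi$ takes at least $\binom{n+T}{T}$ values on multisets of size $n$.

(b) If $\bar n=\infty$ and $\Phi$ is integer-additive, then $D\ge T$.

(c) If $\Lambda^2\le\bar n<\infty$, then $\Phi$ needs at least $\frac T{12}\log_2\bar n$ bits.

*Intuition.* By Lemma 2, collisions are almost in the kernel of a fuzzy matrix. By Lemma 3, that matrix has $T$ robustly independent columns, and these support no collision. The volume is computed directly on a face and bounded by (F2) in general. *Full proof:* Section A.4.

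**Corollary 1 (Net histograms are optimal on every query set).** For rows and for blocks,
$$\frac{\mathcal M(1+B/\epsilon)}{60(d+3)^2\,10^d}\le D^*\le5\,\mathcal M(1+B/\epsilon).$$
For finite $\bar n\ge\Lambda^2$, with $\Lambda$ formed from $T_1$, the least number of bits is $\Theta_d(\mathcal M(1+B/\epsilon)\log\bar n)$. On a $d$-face, $D^*=\Theta_d((1+B/\epsilon)\epsilon^{-d})$.

A union of small faces may have large affine dimension. The next bound has a constant that does not depend on $K$.

**Corollary 2 (Families of faces).** Let $W$ contain a family $\mathcal F$ of distinct $d$-faces, with $d\ge1$. Suppose $B>0$ and $\epsilon\le1/(12(d+1))$. For $\bar n=\infty$, parts (a) and (b) of Theorem 1 hold with $T=\Omega_d(|\mathcal F|\,B\,\epsilon^{-(1+d)})$.

For $\epsilon\le B$ and $W$ the union of these faces, this matches the net histograms of [1, Theorem 4(d)].

*Intuition.* A packing is a net, which gives the upper bound in Corollary 1. For Corollary 2, rows with small slopes make the fuzzy matrices of different faces block triangular. *Full proof:* Section A.5.

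*Twelve members.* The example in [1] has $W=\Delta_{12}$, $\epsilon=0.1$ and $I=[0.08,1.75]$. Its general lower bound is 5,631 coordinates. Theorem 1 gives
$$D^*\ge\frac{12\sqrt{11}}{1960}\cdot16.7\cdot\Big(\frac{10}\pi\Big)^{11}>115{,}000.$$
Corollary 2 does not apply at this $\epsilon$, so it does not improve the figures in [1] for pairs and triples.

## V. The Two-Sided State

A net histogram rounds only the query, so the shape of its cells is dictated by the $\ell_1$ norm. Rounding the data as well lets us use Euclidean balls on both sides.

Let $W$ be a $d$-face, with members numbered $0,\dots,d$. Represent $w$ by $u=(w_1,\dots,w_d)$. Represent a side $\zeta$ by $t=\zeta_0$ and $v=(\zeta_i-\zeta_0)_{i=1}^d$. Then $\langle w,\zeta\rangle=t+\langle u,v\rangle$, and $u$ and $v$ lie in
$$\Omega=\{u\ge0:\textstyle\sum_iu_i\le1\},\qquad Q=[-\tfrac12,\tfrac12]^d+[-\tfrac12,\tfrac12]\mathbf 1.\tag{2}$$
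These sets have volumes $1/d!$ and $d+1$.

**Definition 3 (Two-sided state).** Put
$$\gamma=\frac\epsilon{d+1},\qquad r_1=\frac1{2d},\qquad r_2=d(\epsilon-\gamma),\qquad\beta=2d^{3/2}\epsilon.$$
Using (F3), cover $Q$ by balls of radius $r_1$ and $\Omega$ by balls of radius $r_2$. Assign to each $v$ and each $u$ the centre, $v^\circ$ or $u^\circ$, of a ball containing it. Let
$$G=\{s_{\rm lo}-\beta+i\gamma:\ 0\le i\le\lceil(B+2\beta+\epsilon)/\gamma\rceil\},$$
and let $\lceil y\rceil_G$ be the least element of $G\cup\{+\infty\}$ that is at least $y$.

The state has one counter for each triple $(u^\circ,v^\circ,g)$ with $g\in G\cup\{+\infty\}$. For every centre $u^\circ$, each side $(v,t)$ of a row increments the counter $(u^\circ,v^\circ,\lceil t+\langle u^\circ,v\rangle\rceil_G)$.

At a query $u$, the counters with first index $u^\circ$ determine the multiset of the $2n$ estimates
$$\lceil t+\langle u^\circ,v\rangle\rceil_G+\langle u-u^\circ,v^\circ\rangle+r_1r_2.\tag{3}$$
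The query returns the $(n-k(n)+1)$-th largest of them, or $+\infty$ if $k(n)>n$.

**Theorem 2 (The optimal base is $\pi\epsilon$).** Let $W$ be a $d$-face with $d\ge1$, and let $\epsilon\le d^{-3}$. The two-sided state is integer-additive and correct for rows, and it has $O(d^7(1+B/\epsilon)(\pi\epsilon)^{-d})$ coordinates. Consequently, for rows,
$$\Omega(d^{-3/2})\le\frac{D^*}{(1+B/\epsilon)(\pi\epsilon)^{-d}}\le O(d^7).$$

*Intuition.* Apart from grid rounding, the only unknown term is $\langle u-u^\circ,v-v^\circ\rangle$, which is at most $r_1r_2<\epsilon/2$ in absolute value. The number of pairs of balls reproduces the volume in Lemma 3. *Full proof:* Section A.6.

If $s_{\rm lo}+B\ge\frac12$, every correct net histogram has at least $(1+B/\epsilon)(2\epsilon)^{-d}$ coordinates, even for rows [1, Theorem 4(c)]. The two-sided state is then smaller by a factor $\Omega(d^{-7}(\pi/2)^d)$. This is a statement about large $d$, and we claim no practical saving at $K\le12$.

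## VI. Conclusion

Deterministic mergeable states need the exponent $1+d$, and in fixed dimension net histograms are optimal up to constants on every query set. For rows on a face, the optimal size is determined up to a polynomial in $d$, and net histograms miss it by an exponential factor. We do not determine the optimal base for blocks of several rows. Our lower bounds also do not cover randomized states, or summaries that depend on the order of merges.

## Appendix A. Proofs

### A.1 Proof of Lemma 1 (gadgets and padding)

(a) If $\min_k\zeta_k\ge-1$, take $o(\zeta)=(\sigma_0\zeta,\sigma_0(\zeta+\mathbf 1),0)$. Its scale is $\sigma_0$, and its sides are $\zeta$ and $-\zeta-\mathbf 1\le0$. This gives the equivalence for $s\ge0$, and the constant score for $\zeta=r\mathbf 1$. If $\min_k\zeta_k<-1$, all entries of $\zeta$ are negative, and we take $o(\zeta)=o(0)$.

(b) We may assume $|A|=N\ge1$. Call the two counts $c$ and $c'$, and suppose $c>c'$. Let
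$$N'=\Big\lceil\frac{N+2}{\alpha(1-\alpha)}\Big\rceil\le\frac{4N}{\alpha(1-\alpha)},\qquad k=k(N').$$
Then $k\ge N+2$ and $N'-k\ge\alpha N'-2\ge N$.

Add to both multisets $k-c\ge1$ rows of constant score $s$, and fill them to size $N'$ with rows of constant score $s+2\epsilon$. The two states remain equal.

The first multiset has exactly $k$ scores at most $s$, and one of them equals $s$. Its shift is therefore $s\in I$, so the common answer is at most $s+\epsilon$. The second has $k-c+c'<k$ scores at most $s+\epsilon$, so its shift exceeds $s+\epsilon$. This contradicts validity. ∎

### A.2 Proof of Lemma 2 (linearisation)

Let $E=\{x:R_x(w)\le s\}$ and $E'=\{x:R_x(w)\le s+\epsilon\}$. The vectors in $[0,1]^X$ satisfying (i) form the box $\mathcal P=\{f:\mathbf 1_E\le f\le\mathbf 1_{E'}\}$. For $y\in\mathbb R^X$, with positive and negative parts $y^\pm$, put
$$\lambda(y)=\min_{f\in\mathcal P}\langle f,y\rangle=y^+(E)-y^-(E'),$$
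where $y^+(E)$ denotes a sum over $E$. This function is positively homogeneous and $1$-Lipschitz in $\ell_1$.

*Step 1 (rounding).* Let $y$ lie in the convex hull of the $n$-collisions. By Carathéodory's theorem, $y=\sum_i\theta_i(A_i-A_i')$ is a convex combination of at most $|X|+1$ of them. Put
$$A=\sum_i\lfloor q\theta_i\rfloor A_i,\qquad A'=\sum_i\lfloor q\theta_i\rfloor A'_i,\qquad z=A-A'.$$
Then $\Phi(A)=\Phi(A')$, $|A|=|A'|\le qn$, and $\|z-qy\|_1\le2n(|X|+1)$.

*Step 2 (repetition).* Write $A=c+z^+$ and $A'=c+z^-$, with $c\ge0$. For $0\le j<q$, merge both $A$ and $A'$ with $jz^++(q-j-1)z^-$. This gives
$$\Phi\big(c+(j+1)z^++(q-j-1)z^-\big)=\Phi\big(c+jz^++(q-j)z^-\big).$$
Hence $\Phi(c+qz^+)=\Phi(c+qz^-)$. These two multisets have the same size, which is at most $q^2n$. Lemma 1(b) gives
$$c(E)+qz^+(E)\le c(E')+qz^-(E').$$
Thus $\lambda(z)\le|c|/q\le n$. With Step 1, we get $\lambda(y)\le n(2|X|+3)/q$.

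*Step 3 (minimax).* The box and the convex hull are compact and convex. By the minimax theorem, one $f\in\mathcal P$ satisfies $\langle f,y\rangle\le n(2|X|+3)/q$ on the whole hull. The set of collisions is symmetric, which gives (ii). For infinite capacity, let $q\to\infty$ and take a limit point in $\mathcal P$. ∎

### A.3 Proof of Lemma 3 (volume law)

Put $m=d+3$, $\tau=\delta/m$, $p=\lceil d/2\rceil$ and $\nu=1/(100m)$. Fourier transforms use the kernel $e^{-2\pi i\xi x}$.

*Step 1 (a kernel).* Let $\mathrm{Ch}_p$ be the Chebyshev polynomial of the first kind, and put
$$\phi=\frac{2^{1-p}}{p!}\,\mathrm{Ch}_p\,\mathbf 1_{[-1,1]}.$$
On $[-1,1]$ this is a polynomial of degree $p$ with leading coefficient $1/p!$. There $|\mathrm{Ch}_p|\le1$, and $\mathrm{Ch}_p$ has total variation $2p$. Counting also the two jumps at $\pm1$, we obtain
$$|\hat\phi(\xi)|\le\frac{2^{2-p}}{p!},\qquad|2\pi\xi\,\hat\phi(\xi)|\le\frac{(p+1)2^{2-p}}{p!}.\tag{4}$$

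Let $\psi$ be the $p$-th central difference quotient of $\phi$ with step $2\nu/p$. It has compact support and satisfies
$$\psi=1\text{ on }[-1+\nu,1-\nu],\qquad\|\psi\|_\infty\le2(50em)^p,\qquad|\hat\psi(\xi)|\le|2\pi\xi|^p|\hat\phi(\xi)|.$$
We claim that
$$|\hat\psi(\xi)|^2\le16\,\omega_d^2\,|\xi|^d.\tag{5}$$
If $d=2p$, square the first bound in (4) and use $\omega_d=\pi^p/p!$. If $d=2p-1$, multiply the two bounds in (4) to get
$$|\hat\psi(\xi)|^2\le\frac{8(p+1)\,\pi^d|\xi|^d}{(p!)^2}.$$
Now use $p+1\le2p$ and $\Gamma(p+\frac12)^2\le\Gamma(p)\Gamma(p+1)=(p!)^2/p$. This proves (5).

Set
$$H=\frac{\delta+\tau}{2(1-\nu)},\qquad\Psi(r)=\psi\Big(\frac{r-(\delta-\tau)/2}{H}\Big).$$
Then $\Psi=1$ on $[-\tau,\delta]$, and $|\hat\Psi(\xi)|^2\le16\omega_d^2H^{d+2}|\xi|^d$. For a type $(v,t)$, define the function
$$\Psi_{v,t}(u,s)=\Psi(t+\langle u,v\rangle-s)\quad\text{on }\Theta.$$

*Step 2 (fibres).* Let $L$ be the least integer with $L\tau>|J|+2\chi+\delta+\tau$. Then $L\le2m\ell$. For $v\in Q$ and $t_*\in[0,\tau)$, the *fibre* of $(v,t_*)$ consists of the types $(v,t_j)$ with
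$$t_j=\min J-\chi-\tau+t_*+j\tau,\qquad0\le j\le L.$$
In every fuzzy matrix, $f_{v,t_0}\equiv1$ and $f_{v,t_L}\equiv0$. For $0\le j<L$, put
$$g_j=f_{v,t_j}-f_{v,t_{j+1}},\qquad\Psi_j=\Psi_{v,t_j}.$$
At a given test, $g_j$ vanishes unless $t_j+\langle u,v\rangle-s\in(-\tau,\delta]$. This happens for at most $m+1$ indices, and at those indices $\Psi_j=1$. Since $|g_j|\le1$ and $\sum_jg_j=1$,
$$\sum_j\langle g_j,\Psi_j\rangle=1,\qquad\sum_j\|g_j\|^2\le m+1.\tag{6}$$

*Step 3 (operator norm).* Associate with the fibre the positive operator $S=\sum_{j<L}\Psi_j\otimes\Psi_j$ on $L^2(\Theta)$. Choose $(v,t_*)$ uniformly. For real $h\in L^2(\Theta)$,
$$\mathbb E\langle Sh,h\rangle\le\frac1{\tau|Q|}\int_Q\int_{\mathbb R}\langle\Psi_{v,t},h\rangle^2\,dt\,dv.$$
Extend $h$ by zero to $\mathbb R^{d+1}$. The Fourier transform of $t\mapsto\langle\Psi_{v,t},h\rangle$ is $|\Theta|^{-1}\hat\Psi(\xi)\hat h(-\xi v,\xi)$.

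Apply Plancherel's theorem in $t$, enlarge $Q$ to $\mathbb R^d$, and substitute $\eta=-\xi v$. The double integral is then at most
$$\frac1{|\Theta|^2}\iint|\hat\Psi(\xi)|^2|\xi|^{-d}\,|\hat h(\eta,\xi)|^2\,d\eta\,d\xi\le\frac{16\omega_d^2H^{d+2}}{|\Theta|}\|h\|^2.$$
Inserting the values of $H$ and $\tau$, and using $d+2=m-1$, gives
$$(m+1)\|\mathbb ES\|\le\frac{4m^2}{\mathcal V}\cdot\frac{(1+1/m)^m}{(1-\nu)^{m-1}}\le\frac{4e\,m^2}{0.99\,\mathcal V}<\frac{11m^2}{\mathcal V}.\tag{7}$$

*Step 4 (finitely many fibres).* The Hilbert–Schmidt norm of $S$ is at most its trace, which is at most $L\|\psi\|_\infty^2$. Draw
$$N=\big\lceil(24(m+1)TL\|\psi\|_\infty^2)^2\big\rceil$$
independent fibres, and let $\bar S$ be the average of their operators. Then
$$\mathbb E\|\bar S-\mathbb ES\|_{\rm HS}^2\le\frac{L^2\|\psi\|_\infty^4}{N}.$$
So some draw has $\|\bar S-\mathbb ES\|\le1/(24(m+1)T)$. Fix it, and let $X$ be the set of its types. As $T-1<\mathcal V/(12m^2)$, inequality (7) gives
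$$(m+1)(T-1)\|\bar S\|\le\tfrac{11}{12}+\tfrac1{24}=\tfrac{23}{24}.\tag{8}$$
Put $\rho=1/(100L\|\psi\|_\infty)$. The bounds on $L$, $N$ and $\|\psi\|_\infty$ give (ii), and the lower bound on $t$ holds by construction.

*Step 5 (rank).* Take a fuzzy matrix on $X$, and let $P$ be the orthogonal projection onto a subspace $U$ of dimension less than $T$. In this step, sums run over the $N$ fibres and over $j<L$. By Cauchy–Schwarz, (6) and (8),
$$\frac1N\sum\langle g_j,P\Psi_j\rangle\le\sqrt{(m+1)\operatorname{tr}(P\bar S)}\le\sqrt{23/24}<0.98.$$
Suppose every column were at distance less than $\rho$ from $U$. Then $\|g_j-Pg_j\|<2\rho$, so
$$\frac1N\sum\langle g_j-Pg_j,\Psi_j\rangle\le2\rho L\|\psi\|_\infty=0.02.$$
By (6), the two left-hand sides add up to $1$. This contradiction proves (i). ∎

### A.4 Proof of Theorem 1 (general lower bound)

*Step 1 (types as rows).* Fix $w^0\in W$ and a linear isomorphism $\iota:\mathbb R^d\to\operatorname{span}(W-w^0)$. Write $\bar w=\iota^{-1}(w-w^0)$. The set $Q=\iota^\top[-\frac12,\frac12]^K$ is a full-dimensional symmetric zonotope, with support function $\frac12\|\iota u\|_1$.

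For each $v\in Q$, choose $\zeta^v\in[-\frac12,\frac12]^K$ with $\iota^\top\zeta^v=v$. Give the type $x=(v,t)$ the row $o(\zeta^v+(t-\langle w^0,\zeta^v\rangle)\mathbf 1)$. By Lemma 1(a), for $w\in W$ and $s\ge0$,
$$R_x(w)\le s\iff t+\langle\bar w,v\rangle\le s.\tag{9}$$

*Step 2 (tests).* We choose $\Omega$, $J$ and $\gamma\ge0$ so that every $(u,s)\in\Omega\times J$ has a *partner* $(w,s')\in W\times I$ with
$$\tfrac12\|\iota(u-\bar w)\|_1+|s+\gamma-s'|\le\gamma.\tag{10}$$
Put $\delta=\epsilon+2\gamma$. By (9) and (10),
$$t+\langle u,v\rangle\le s\ \Rightarrow\ R_x(w)\le s',\qquad t+\langle u,v\rangle>s+\delta\ \Rightarrow\ R_x(w)>s'+\epsilon.\tag{11}$$

For $T_1$, take a packing of size $\mathcal M$ in $W$. Let $\Omega$ be the union of the sets $\bar w+\frac\epsilon8Q^\circ$ over this packing. These sets are disjoint, since their images under $\iota$ are $\ell_1$ balls of radius $\epsilon/4$. Take $\gamma=\epsilon/4$ and $J=[s_{\rm lo}-\frac{3\epsilon}8,\,s_{\rm lo}+B-\frac\epsilon8]$. Then (10) holds, and (F2) and (1) give
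$$\mathcal V\ge\mathcal M\,\kappa_d\,3^{-d}\,\frac{B+\epsilon/4}{3\epsilon/2}\ge\frac{1.25\,\mathcal M(1+B/\epsilon)}{6\,(3\pi)^d}.$$

For $T_2$, take $w^0=e_0$ and $\iota u=\sum_iu_i(e_i-e_0)$, with $\Omega$ and $Q$ as in (2). Let $J=[s_{\rm lo}-2\gamma,\,s_{\rm lo}+B]$. Then (10) holds, and
$$\mathcal V=(d+1)\,\kappa_d\,\frac{B+2\gamma}{(\epsilon+2\gamma)^{d+1}}.$$
Choose $\gamma=0$ if $B/\epsilon\ge1/(4d)$, and $\gamma=\epsilon/(2d)$ otherwise. Since $(1+1/d)^{d+1}\le4$, (1) gives
$$\mathcal V\ge1.25\,(d+1)\sqrt d\,\max\Big(\frac B\epsilon,\frac1{4d}\Big)(\pi\epsilon)^{-d}.$$

In both cases $T\le\lceil\mathcal V/(12(d+3)^2)\rceil$. Also $\chi\le\frac98$ and $|J|\le B+1$, so $\ell=O((1+B)/\epsilon)$. Take $X$ and $\rho$ from Lemma 3. Add one label $x_0$ whose row has constant score $s_{\rm lo}+B+2\epsilon$, and put $X_0=X\cup\{x_0\}$.

*Step 3 (the matrix of a state).* Apply Lemma 2 on $X_0$ with $q=n\lceil(2|X_0|+4)/\rho\rceil$. By Lemma 3(ii), the required capacity is at most $\Lambda n^3$ once $C$ is large. The error in Lemma 2(ii) is then less than $\rho$.

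Partition the tests into finitely many Borel classes, according to which entries Definition 2 prescribes to be $0$ and which to be $1$. Choose one test in each class. On the whole class, use the vector that Lemma 2 gives for a partner of that test.

By (11), this defines a $\delta$-fuzzy matrix on $X$, and $f_{x_0}=0$. Every $n$-collision $z$ on $X_0$ satisfies
$$\Big\|\sum_xz_xf_x\Big\|<\rho.\tag{12}$$

*Step 4 (part (a)).* By Lemma 3(i), the columns span at least $T$ dimensions. Choose $Y\subseteq X$ with $|Y|=T$ whose columns span a parallelepiped of maximal volume.

For $y\in Y$, let $U_y$ be the span of the other $T-1$ chosen columns. Some column is at distance at least $\rho$ from $U_y$. Exchanging it for $f_y$ cannot increase the volume, so $f_y$ is also at distance at least $\rho$ from $U_y$.

Suppose a nonzero $n$-collision $z$ were supported on $Y\cup\{x_0\}$. Its entries are integers summing to zero, so $|z_y|\ge1$ for some $y\in Y$. Then $\|\sum_xz_xf_x\|\ge\rho$, contrary to (12). Hence $\Phi$ is injective on the $\binom{n+T}T$ multisets of size $n$ over $Y\cup\{x_0\}$.

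*Step 5 (parts (b) and (c)).* The set $X_0$ does not depend on $n$. An integer-additive state takes at most $c\,n^D$ values on its multisets of size $n$, with $c$ independent of $n$. Since $\binom{n+T}T\ge n^T/T!$, letting $n\to\infty$ gives $D\ge T$.

For (c), take $n=\lfloor(\bar n/\Lambda)^{1/3}\rfloor\ge1$, so that $n+1>\bar n^{1/6}$. For $C\ge6$ we have $T\le\Lambda^{1/6}\le\bar n^{1/12}$. Therefore
$$\binom{n+T}T\ge\Big(\frac{n+1}T\Big)^T\ge\bar n^{T/12}.\qquad∎$$

### A.5 Proof of Corollaries 1 and 2 (query sets and families)

*Corollary 1.* The lower bounds are those of Theorem 1. For the upper bound, a maximum packing is an $\epsilon/2$-net $N$ of $W$. If $s^*_A(w)\in I$, then by (F1) the shift at a nearest net point lies in $[s_{\rm lo}-\frac\epsilon4,\,s_{\rm lo}+B+\frac\epsilon4]$.

A grid of $\lceil2B/\epsilon\rceil+2$ points with spacing $\epsilon/2$ spans this interval. By (F1), the resulting net histogram is correct. It has at most $5\mathcal M(1+B/\epsilon)$ coordinates, each in $[0,\bar n]$. On a $d$-face, volume comparison gives $\mathcal M=\Theta_d(\epsilon^{-d})$.

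*Corollary 2.* Put $\theta=1/(12(d+1))$. Consider the intervals of length $\min(B,\theta)$ that lie in $I$ and start at a point of $s_{\rm lo}+6\theta\mathbb Z_{\ge0}$. Their total length is at least $B/7$.

For each such interval $J$ and each face $F\in\mathcal F$, number the members of $F$ as in Section V. Apply Lemma 3 with $\delta=\epsilon$, $Q=[0,\theta]^d$, and $\Omega$ the set of weights on $F$ whose $d+1$ entries are all at least $6\theta$. Here $|\Omega|=2^{-d}/d!$ and $\chi\le\theta$. Call the resulting tests and types the *group* $(J,F)$.

Give a type $(v,t)$ of this group the row $o(\zeta)$, where $\zeta$ equals $t,t+v_1,\dots,t+v_d$ on $F$ and $t+1$ elsewhere. Let $X_0$ be the disjoint union of all these types and the label $x_0$ of Section A.4. Fix $n$. For every test of every group, Lemma 2 gives a vector on $X_0$ orthogonal to all $n$-collisions. Use these vectors as the rows of one matrix.

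A test of $(J,F)$ has $s+\epsilon\le\min J+2\theta$. A type of $(J',F')$ has $t\ge\min J'-2\theta$. Its score at that test is at least $t$, and at least $t+6\theta$ if $F'\ne F$. So the matrix entry is zero when $J'$ lies to the right of $J$, and also when $J'=J$ and $F'\ne F$. Ordering the groups by $J$ makes the matrix block triangular.

Selecting one row per class, as in Step 3 of Section A.4, turns each diagonal block into a fuzzy matrix. By Lemma 3, that block has rank $\Omega_d(|J|\epsilon^{-(d+1)})$. The total rank is thus at least some integer $T=\Omega_d(|\mathcal F|B\epsilon^{-(d+1)})$ that does not depend on $n$.

The column of $x_0$ is zero. Any $T$ independent columns, together with $x_0$, therefore support no nonzero collision. Parts (a) and (b) follow as in Section A.4. ∎

### A.6 Proof of Theorem 2 (two-sided state)

*Step 1 (one side).* Let $\xi=t+\langle u,v\rangle$ be the true value of a side, let $\tilde\xi$ be its estimate (3), and put $y=t+\langle u^\circ,v\rangle$. Then
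$$\xi=y+\langle u-u^\circ,v^\circ\rangle+\langle u-u^\circ,v-v^\circ\rangle.$$
The last term has absolute value at most $r_1r_2=(\epsilon-\gamma)/2$. As $Q\subseteq[-1,1]^d$, the middle term has absolute value at most $r_2(\sqrt d+r_1)\le\beta$. In particular $\tilde\xi\ge\xi$.

We also claim that
$$s\in I\ \text{ and }\ \xi\le s\quad\Longrightarrow\quad\tilde\xi\le s+\epsilon.\tag{13}$$
Under these hypotheses $y\le s+\beta+r_1r_2\le\max G$. If $y\ge\min G$, then $\lceil y\rceil_G\le y+\gamma$, so $\tilde\xi\le\xi+\gamma+2r_1r_2=\xi+\epsilon$. If $y<\min G$, then $\tilde\xi\le(s_{\rm lo}-\beta)+\beta+r_1r_2\le s+\epsilon$.

*Step 2 (correctness).* The case $k=k(n)>n$ is immediate, so let $k\le n$. At most $n-k$ estimates exceed $\hat s$. By Step 1, at most $n-k$ rows have a score above $\hat s$. Hence $s^*_A(w)\le\hat s$.

Now suppose $s=s^*_A(w)\in I$. The two sides of a row sum to at most zero and $s\ge0$, so at most one of them has a value above $s$. Thus at most $n-k$ sides have a value above $s$. By (13), at most $n-k$ estimates exceed $s+\epsilon$. Hence $\hat s\le s+\epsilon$.

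*Step 3 (size).* Since $\frac12\mathbb B\subseteq Q$, we have $Q+r_1\mathbb B\subseteq(1+\frac1d)Q$, which has volume at most $e(d+1)$. Also,
$$\Omega+r_2\mathbb B\subseteq\{u:u_i\ge-r_2\text{ for all }i,\ \textstyle\sum_iu_i\le1+dr_2\}.$$
The right side is a copy of $\Omega$ scaled by $1+2dr_2\le1+2/d$, where we use $\epsilon\le d^{-3}$. Its volume is at most $e^2/d!$. Finally, $(r_1r_2)^d\ge(\epsilon/2)^d/e$.

By (F3) and (1), the number of pairs of centres is at most
$$e^4\,\vartheta_d^2\,(d+1)\,\kappa_d\,\epsilon^{-d}=O\big(d^{7/2}\log^2(d+1)\big)\,(\pi\epsilon)^{-d}.$$
Each pair has $|G|+1=O(d(B/\epsilon+d^{3/2}))$ counters. The total is $O(d^7(1+B/\epsilon)(\pi\epsilon)^{-d})$.

The lower bound on $D^*$ is Theorem 1(b) with $T_2$, since $\max(B/\epsilon,1/(4d))\ge(1+B/\epsilon)/(4d+1)$. ∎
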